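\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\newcommand{\T}{^{\mathrm T}}
\newcommand{\BR}{\mathbb R}
\newcommand{\BE}{\mathbb E}
\newcommand{\BP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\LS}{\hat\theta_{\mathrm{LS}}}
\DeclareMathOperator{\tr}{tr}

\title{An Exact Finite-Sample Bootstrap for Linear Regression Models with Determinantal Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bootstrap imitates the error of an estimator, but only approximately. This paper determines when the imitation can be made exact in linear regression. There are $n$ observations, $d$ parameters, i.i.d.\ noises of unknown law, and exogenous regressors that have full rank after centering. We call a shift-equivariant procedure an \emph{exact bootstrap} if it returns an estimate and $m-1$ replicates that are exchangeable with the true estimation error, for every noise law. We prove that, for every such regressor matrix, an exact bootstrap exists if and only if $n>md$. The construction modifies Residual-Permuted Sums (RPS): the permutations are drawn, in polynomial time, with probability proportional to a Gram determinant. If the noise variance is finite, the covariance of the estimate is at most $(n-d)/(n-md)$ times that of least squares, again for every regressor matrix. For fixed $m$ and $d/n\to\gamma\in(0,1/m)$, no linear exact bootstrap has an asymptotically smaller worst-case factor. The replicates give confidence ellipsoids, intervals for single parameters and prediction intervals, with exact coverage at levels that are multiples of $1/m$. If the variance is finite, $m\to\infty$ and $md/n\to0$, their radii asymptotically match the quantiles of the true least-squares error, with no condition on the leverages.
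\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{model} estimated from finitely many noisy measurements can be used for robust design only if it comes with a statement about its error. Classical system identification obtains such statements from the central limit theorem \cite{Ljung}. The bootstrap \cite{Efron} is more flexible, as it produces artificial copies of the estimation error from which regions of any shape can be read off. Its guarantees are also asymptotic. In linear regression with $n$ observations and $d$ parameters, the residual bootstrap is consistent for every linear function of the parameters if $d/n\to0$ \cite{BF}, and it can fail if $d$ is proportional to $n$ \cite{BF,EKP}.

Randomized tests give guarantees for finite $n$. Sign-Perturbed Sums (SPS) \cite{SPS} has exact coverage under independent symmetric noises, and data perturbation methods \cite{DP} admit other invariances. For i.i.d.\ noises, Szentp\'eteri and Cs\'aji \cite{RPS} introduced Residual-Permuted Sums (RPS), which correlates permuted residuals with co-regressors, and proved its strong consistency. Related regions are now available for separable nonlinear models \cite{SKC}. These methods return an indicator function of the whole parameter vector. Their perturbed sums depend on the tested parameter, so the regions have no simple form. Ellipsoidal outer-approximations of these regions, and their projections to single parameters, are in general conservative.

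A parallel line of work in statistics treats single coefficients under exchangeable noises. The closest result to ours is the cyclic permutation test of Lei and Bickel \cite{LB}. It builds $m$ cyclically exchangeable linear statistics from roughly $md$ observations and yields an exact interval. The length of this interval depends on the ordering of the observations, which is optimized heuristically and without a guarantee. The regions given there for several parameters are unbounded, and more efficient ones are left as an open problem. The tests of \cite{RPT} and \cite{Guan} need only about $2d$ observations, but the first is conservative and the second guarantees only twice the nominal error probability. Design-dependent choices of the permutations are studied in \cite{Wang,LZZ}. To our knowledge, none of these methods has been shown to approach the accuracy of least squares (LS) for arbitrary regressors.

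This raises the question whether the flexibility of the bootstrap, the exactness of RPS and the accuracy of LS can be had together. We ask for an estimate $\hat\theta$ and for $m-1$ observable vectors that are \emph{exactly exchangeable} with the unobservable error $\hat\theta-\theta^*$, whatever the law of the i.i.d.\ noises. For exogenous regressors that have full rank after centering, and for shift-equivariant procedures, we prove the following.
\begin{enumerate}
\item Such an exact bootstrap exists if and only if $n>md$. Both directions hold for \emph{every} regressor matrix, and the impossibility covers nonlinear and randomized procedures (Theorems \ref{thm:exact} and \ref{thm:threshold}).
\item If $n>md$, a polynomial-time construction is exact and, for noises with finite variance, has covariance at most
\begin{equation}\label{eq:kappa}
\kappa\doteq\frac{n-d}{n-md}
\end{equation}
times that of LS, for every regressor matrix (Theorem \ref{thm:cov} and Proposition \ref{prop:sample}).
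\item For fixed $m$ and $d/n\to\gamma\in(0,1/m)$, the factor $\kappa$ is asymptotically the best worst-case factor among linear exact bootstraps (Theorem \ref{thm:optimal}).
\item If the variance is finite, $m\to\infty$ and $md/n\to0$, the resulting exact intervals and ellipsoids asymptotically agree with LS regions calibrated by the true noise law. This holds even if the LS error is far from Gaussian (Theorem \ref{thm:size}).
\end{enumerate}

The construction regresses the outputs on the regressors and on $m-1$ permuted copies of them. Appending artificial regressors is the mechanism of knockoffs \cite{BC,GZ} and of permutation-augmented regression \cite{Guan}. Selecting transformations that carry little of the signal was proposed in \cite{KH}, and tests with non-uniform permutations are treated in \cite{RBCT}. Our main step is to draw the permutations with probability proportional to the Gram determinant of the enlarged regressor matrix. The analysis combines two known tools: the ratio-of-determinants argument of volume sampling \cite{AB,DW}, and the fact that expected determinants do not distinguish random permutations from random rotations, which was found in the construction of Ramanujan graphs \cite{MSS,HPS}.

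\section{Problem Setting}

This section fixes the model, the assumptions and the notion of exactness.

\subsection{Data generation}

The observations are
\begin{equation}
Y_t=\varphi_t\T\theta^*+W_t,\qquad t\in[n]\doteq\{1,\dots,n\},
\end{equation}
with an unknown $\theta^*\in\BR^d$. In matrix form, $y=\Phi\theta^*+w$, where $\Phi$ has rows $\varphi_t\T$. We write $\one$ for the all-ones vector and $e_1,\dots,e_n$ for the standard basis of $\BR^n$. The dimension of $\one^\perp$ is $N\doteq n-1$.

\subsection{Assumptions}

\begin{assumption}\label{a:noise}
The noises $\{W_t\}$ are i.i.d.
\end{assumption}
\begin{assumption}\label{a:reg}
The matrix $\Phi$ is deterministic and $[\one,\Phi]$ has rank $d+1$.
\end{assumption}

The location of the noise is arbitrary, so the rank condition is needed for identifiability. Random regressors that are independent of the noises are covered by conditioning. This includes open-loop FIR and generalized FIR models with any input satisfying the rank condition. In contrast to \cite{RPS}, regressors that depend on the noises are excluded. The next assumption is used only in statements about accuracy.

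\begin{assumption}\label{a:var}
The noise variance $\sigma^2$ is finite and positive.
\end{assumption}

Let $\bar\Phi$ be $\Phi$ with centered columns, and put
\begin{equation}
R\doteq\bar\Phi\T\bar\Phi,\qquad U\doteq\bar\Phi R^{-1/2},\qquad \LS\doteq R^{-1}\bar\Phi\T y .
\end{equation}
The columns of $U$ are orthonormal and lie in $\one^\perp$. Our benchmark $\LS$ is the LS estimate with a free intercept. Its covariance under \ref{a:var} is $\sigma^2R^{-1}$.

\subsection{Exact bootstraps}

\begin{definition}
Let $m\ge2$. An \emph{exact bootstrap of order $m$} for $\Phi$ is a measurable, possibly randomized, map from $y\in\BR^n$ to $(\hat\theta,Z_1,\dots,Z_{m-1})\in(\BR^d)^m$ with two properties.
\begin{enumerate}
\item[(E1)] For all $y$, $v\in\BR^d$ and $c\in\BR$, the output at $y+\Phi v+c\one$ has the same law as the output at $y$ with $v$ added to $\hat\theta$.
\item[(E2)] For every $\theta^*$ and every i.i.d.\ noise law, the vectors $Z_0\doteq\hat\theta-\theta^*,Z_1,\dots,Z_{m-1}$ are exchangeable.
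\end{enumerate}
It is \emph{linear} if its stacked output is $Ay$, where the random matrix $A\in\BR^{md\times n}$ is generated independently of $y$.
\end{definition}

Property (E1) is shift equivariance, which the ordinary residual bootstrap also has. As for SPS and RPS, probabilities and expectations include the internal randomization.

Multiplication of all parameters, estimates and replicates by $R^{1/2}$ turns exact bootstraps for $\Phi$ into exact bootstraps for $U$, and conversely. \emph{In the proofs we therefore take $\Phi=\bar\Phi=U$ and $R=I$.}

\section{The Determinantal RPS Algorithm}

For a matrix $M$ let $\Delta(M)\doteq\det(M\T M)$, with the value $1$ if $M$ has no columns. Determinantal RPS (DRPS) has an initialization that uses only the regressors, given in Algorithm \ref{alg:init}, and an evaluation step, given in Algorithm \ref{alg:eval}. The latter takes an integer $0<q<m$ and a measurable function $\rho:\BR^d\to\BR$, which sets the shape of the region. Both may depend on $\Phi$, but are fixed before the permutations and the outputs are seen.

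\begin{algorithm}[ht]
\caption{DRPS-Initialization$\,(m)$}\label{alg:init}
\begin{algorithmic}[1]
\STATE Set $P_0\doteq I$. Draw $n\times n$ permutation matrices $(P_1,\dots,P_{m-1})$ with probability proportional to $\Delta(X)$, where
\[X\doteq[\,P_0\bar\Phi,\;P_1\bar\Phi,\;\dots,\;P_{m-1}\bar\Phi\,].\]
\STATE Compute the co-regressors $[\Psi_0,\dots,\Psi_{m-1}]\doteq X(X\T X)^{-1}$, where each $\Psi_i$ is $n\times d$.
\STATE Draw an independent uniform ordering $\pi$ of $\{0,\dots,m-1\}$ for breaking ties.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{DRPS-Region$\,(y,q,\rho)$}\label{alg:eval}
\begin{algorithmic}[1]
\STATE Compute $\hat\theta\doteq\Psi_0\T y$ and $Z_i\doteq\Psi_i\T y$ for $i\in[m-1]$.
\STATE Let $\mathcal R(\theta)$ be the ascending rank of $\rho(\hat\theta-\theta)$ in the list $\rho(\hat\theta-\theta),\rho(Z_1),\dots,\rho(Z_{m-1})$, with ties broken by $\pi$.
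\STATE Return $\hat\theta$, $\{Z_i\}$ and $\mathcal C\doteq\{\theta:\mathcal R(\theta)\le m-q\}$.
\end{algorithmic}
\end{algorithm}

To see the link with RPS, let $\varepsilon(\theta)\doteq y-\Phi\theta$. The blocks of $X\T\varepsilon(\theta)$ are the residual-permuted sums of \cite{RPS}, unnormalized and with the centered regressors as co-regressors. DRPS multiplies their stack by $(X\T X)^{-1}$. Since $\Psi_i\T\one=0$, $\Psi_0\T\Phi=I$ and $\Psi_i\T\Phi=0$ for $i\ge1$,
\[
\Psi_0\T\varepsilon(\theta)=\hat\theta-\theta,\qquad \Psi_i\T\varepsilon(\theta)=Z_i\quad(i\ge1).
\]
Thus the perturbed sums no longer depend on $\theta$. Taking $\theta=\theta^*$ gives
\begin{equation}\label{eq:stack}
(Z_0\T,\dots,Z_{m-1}\T)\T=(X\T X)^{-1}X\T w .
\end{equation}

\subsection{Exact coverage of DRPS confidence regions}

\begin{theorem}\label{thm:exact}
Assume \ref{a:noise}, \ref{a:reg} and $n>md$. Then DRPS is well defined and is a linear exact bootstrap of order $m$. For every $\rho$ and $q$ as above,
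\[\BP(\theta^*\in\mathcal C)=1-q/m.\]
\end{theorem}

\begin{proof}
The weights in Algorithm \ref{alg:init} have a positive sum, by the identity \eqref{eq:multi} proved in the next section. Tuples with a singular $X\T X$ are never drawn. Linearity and (E1) follow from the relations above.

Let $Q_0$ be a uniform permutation matrix, independent of everything else. Put $Q_i\doteq Q_0P_i$ and $\tilde X\doteq Q_0X=[Q_0U,\dots,Q_{m-1}U]$. As $\Delta(\tilde X)=\Delta(X)$, the law of $(Q_0,\dots,Q_{m-1})$ is proportional to $\Delta(\tilde X)$. This weight is symmetric in the $Q_i$, so they are exchangeable. The vector \eqref{eq:stack} equals $(\tilde X\T\tilde X)^{-1}\tilde X\T\tilde w$, where $\tilde w\doteq Q_0w$. Given $\{Q_i\}$, the vector $\tilde w$ has the law of $w$, hence it is independent of $\{Q_i\}$. Reordering the blocks of $\tilde X$ reorders the blocks of $(\tilde X\T\tilde X)^{-1}\tilde X\T\tilde w$ in the same way. This proves (E2). Consequently $\{\rho(Z_i)\}_{i=0}^{m-1}$ are exchangeable, and $\mathcal R(\theta^*)$ is uniform on $[m]$.
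\end{proof}

The proof uses only the exchangeability of the noises and of the $Q_i$. One may therefore take any tuple $(Q_i)$ with $\Delta(\tilde X)>0$ that was chosen without looking at $y$, shuffle it uniformly, and set $P_i=Q_0\T Q_i$. This is the device of \cite{RBCT}. With it, an approximate sampler in Algorithm \ref{alg:init} does not affect the coverage.

Let $\hat r$ be the $q$th largest of $\rho(Z_1),\dots,\rho(Z_{m-1})$. Apart from the tie-breaking at equality,
\begin{equation}\label{eq:region}
\mathcal C=\{\theta:\rho(\hat\theta-\theta)\le\hat r\}.
\end{equation}
The choice $\rho(z)=\|R^{1/2}z\|$ gives an exact ellipsoid, so no outer-approximation is needed. The choice $\rho(z)=|c\T z|$ gives the exact interval $c\T\hat\theta\pm\hat r$ for $c\T\theta^*$.

\begin{corollary}\label{cor:pred}
Assume \ref{a:reg} and $n\ge m(d+1)$, and let $W_1,\dots,W_{n+1}$ be i.i.d. For every deterministic $\varphi_{n+1}$, DRPS yields a bounded interval that contains $Y_{n+1}$ with probability exactly $1-q/m$.
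\end{corollary}

\begin{proof}
Append the equation $0=\varphi_{n+1}\T\theta^*-Y_{n+1}+W_{n+1}$ as a new observation, and treat $Y_{n+1}$ as an additional parameter. The extended regression has $n+1>m(d+1)$ rows and satisfies \ref{a:reg}. Identity \eqref{eq:stack} holds pathwise, so it does not matter that the new parameter is random. Apply Theorem \ref{thm:exact} with $\rho(z)=|z_{d+1}|$.
\end{proof}

\section{The Price of Exactness}

In this section we bound the covariance of DRPS and show how its permutations can be drawn. We start with the lemma on which both results rest.

\subsection{Permutation lemma}

Let $(N)_k\doteq N(N-1)\cdots(N-k+1)$, let $T_{\alpha\beta}$ be the submatrix of $T$ with rows $\alpha$ and columns $\beta$, and let $\wedge^k$ denote the $k$th exterior power. Parts (i) and (ii) below are forms of the quadrature theorem of Marcus, Spielman and Srivastava \cite{MSS}. The approach through exterior powers is due to Hall, Puder and Sawin \cite{HPS}.

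\begin{lemma}\label{lem:perm}
Let $P$ be a uniform $n\times n$ permutation matrix.
\begin{enumerate}
\item[(i)] Let $T$ be the matrix of $P:\one^\perp\to\one^\perp$ in any orthonormal bases of the domain and of the range. Then distinct minors of $T$, including the empty minor $1$, are orthogonal in $L^2$. Each minor of order $k$ has second moment $1/\binom Nk$.
\item[(ii)] If the matrices $L$ and $M$ have $l$ and $k$ columns, all in $\one^\perp$, and $l+k\le N$, then
\[\BE\,\Delta([L,PM])=\frac{(N)_{l+k}}{(N)_l\,(N)_k}\,\Delta(L)\,\Delta(M).\]
\item[(iii)] If $2d\le N$, then for all $s,t\in[n]$,
\[\BE\big[\Delta([U,PU])\,\big|\,Pe_s=e_t\big]\le\frac{N}{N-d}\;\BE\,\Delta([U,PU]).\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The minors of order $k$ are the entries of $\wedge^kT$. The representations $\wedge^k(\one^\perp)$, $0\le k\le N$, of the symmetric group are irreducible over $\mathbb C$ \cite[Prop.~3.12]{FH}. They are pairwise inequivalent, since the $(-1)$-eigenspace of a transposition takes up the fraction $k/N$ of the dimension. If the two bases coincide, the claim is therefore Schur's orthogonality relation. Changing one basis multiplies each $\wedge^kT$ by a fixed orthogonal matrix, which preserves the relation.

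(ii) Both sides vanish unless $L$ and $M$ have full column rank. Both transform in the same way under invertible column operations within $L$ or within $M$, so we may take each to have orthonormal columns. Start the basis of the domain with the columns of $M$, and that of the range with the columns of $L$. Projecting $PM$ away from $L$ and using the Cauchy--Binet formula,
\[\Delta([L,PM])=\sum_{|\alpha|=k,\;\alpha\cap[l]=\emptyset}(\det T_{\alpha[k]})^2 .\]
By (i), the mean of this sum is $\binom{N-l}{k}/\binom Nk$, as claimed.

(iii) Let $\bar e_t$ be the unit vector along $e_t-\one/n$. Its orthogonal complement in $\one^\perp$ is $B_t\doteq\{v\in\one^\perp:v_t=0\}$. Given $Pe_s=e_t$, the matrix $P$ sends $\bar e_s$ to $\bar e_t$, and it acts from $B_s$ to $B_t$ as a uniform permutation of $n-1$ symbols.

Let $x$ be the wedge product of the columns of $U$. Write $x=\bar e_s\wedge x'+x''$, with $x'\in\wedge^{d-1}B_s$ and $x''\in\wedge^dB_s$, so that $\|x'\|^2+\|x''\|^2=1$. By (i) for $n-1$ symbols, the conditional second moment matrix of $(\wedge^dP)x$ is
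\[\frac{\|x'\|^2}{\binom{N-1}{d-1}}\,J'+\frac{\|x''\|^2}{\binom{N-1}{d}}\,J'',\]
where $J'$ and $J''$ project onto $\bar e_t\wedge(\wedge^{d-1}B_t)$ and $\wedge^dB_t$.

Let $K$ project onto the orthogonal complement of the columns of $U$ in $\one^\perp$. Its rank is $r\doteq N-d$. The determinant $\Delta([U,PU])=\det(U\T P\T KPU)$ is the quadratic form of $\wedge^dK$ at $(\wedge^dP)x$. The traces of $J'(\wedge^dK)$ and $J''(\wedge^dK)$ are nonnegative and add up to $\binom rd$. The second trace is the $d$th elementary symmetric function of the eigenvalues of the compression of $K$ to $B_t$. At least $r-1$ of these eigenvalues equal $1$, so this trace is at least $\binom{r-1}{d}$. Hence the first trace is at most $\binom{r-1}{d-1}$, and the conditional mean is at most
\[\max\left\{\frac{\binom{r-1}{d-1}}{\binom{N-1}{d-1}},\;\frac{\binom rd}{\binom{N-1}{d}}\right\}=\frac Nr\cdot\frac{\binom rd}{\binom Nd}.\]
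By (ii), the last fraction is $\BE\,\Delta([U,PU])$.
\end{proof}

Let $\BE_{\mathrm u}$ denote expectation over independent \emph{uniform} $P_1,\dots,P_{m-1}$. Suppose that each $M_i$ has $k_i$ orthonormal columns in $\one^\perp$, and that $\sum_ik_i\le N$. Repeated use of (ii) gives
\begin{equation}\label{eq:multi}
\BE_{\mathrm u}\,\Delta([M_0,P_1M_1,\dots,P_{m-1}M_{m-1}])=\frac{(N)_{k_0+\dots+k_{m-1}}}{(N)_{k_0}\cdots(N)_{k_{m-1}}}>0 .
\end{equation}
The right-hand side depends only on the dimensions. This is why our results need no condition on the regressors beyond their rank.

Part (ii) also shows that, in Algorithm \ref{alg:init}, the marginal law of $(P_1,\dots,P_j)$ is proportional to $\Delta([U,P_1U,\dots,P_jU])$. For $j=1$, part (iii) then gives
\begin{equation}\label{eq:marg}
\BP(P_1e_s=e_t)\le\frac1n\cdot\frac N{N-d}\le\frac1{N-d}\qquad(s,t\in[n]).
\end{equation}

\subsection{Covariance bound}

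Define $\xi_i\doteq R^{-1}\bar\Phi\T P_i\T w$. Then $\xi_0=\LS-\theta^*$, and every $\xi_i$ has exactly the law of the LS error. These vectors are not observable, but the next theorem shows that the $Z_i$ are close to them.

\begin{theorem}\label{thm:cov}
Assume \ref{a:noise}--\ref{a:var} and $n>md$. Then the DRPS estimate is unbiased and, with $\kappa$ from \eqref{eq:kappa}, for $0\le i<m$,
\begin{align}
\BE\big[Z_iZ_i\T\big]&\preceq\kappa\,\sigma^2R^{-1},\label{eq:cov}\\
\BE\big[(Z_i-\xi_i)(Z_i-\xi_i)\T\big]&\preceq(\kappa-1)\,\sigma^2R^{-1}.\label{eq:close}
\end{align}
\end{theorem}

\begin{proof}
Let $G\doteq X\T X$, and let $\Gamma_i$ be the $i$th diagonal $d\times d$ block of $G^{-1}$. The diagonal blocks of $G$ equal $I$. Since $X\T\one=0$, given the permutations the vector $X\T w$ has mean zero and covariance $\sigma^2G$. The stacks of $\{Z_i\}$ and of $\{Z_i-\xi_i\}$ are $G^{-1}X\T w$ and $(G^{-1}-I)X\T w$. Their conditional means are zero, and their conditional covariances are $\sigma^2G^{-1}$ and $\sigma^2(G^{-1}-2I+G)$. The diagonal blocks of these matrices are $\sigma^2\Gamma_i$ and $\sigma^2(\Gamma_i-I)$. It remains to prove
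\begin{equation}\label{eq:Gamma}
\BE\,[c\T\Gamma_ic]\le\kappa\qquad\text{for every unit vector }c .
\end{equation}

Multiplying $U$ from the right by an orthogonal matrix does not change the weights. We may thus assume that $c$ is the first coordinate vector. Let $X^-$ be $X$ without the first column of block $i$. By Cramer's rule, $c\T\Gamma_ic=\Delta(X^-)/\Delta(X)$ whenever $\Delta(X)>0$. The denominator cancels against the sampling weight, and \eqref{eq:multi} yields
\[
\BE\,[c\T\Gamma_ic]=\frac{\BE_{\mathrm u}\big[\Delta(X^-)\,\mathbb I(\Delta(X)>0)\big]}{\BE_{\mathrm u}\,\Delta(X)}
\le\frac{(N)_{md-1}}{(N)_{md}}\cdot\frac{(N)_d}{(N)_{d-1}}=\frac{N-d+1}{N-md+1}=\kappa .\qedhere
\]
\end{proof}

\subsection{Drawing the permutations}

The following procedure adapts Cohen's computation of conditional expected characteristic polynomials \cite{Cohen}.

\begin{proposition}\label{prop:sample}
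Under \ref{a:reg} and $n>md$, Algorithm \ref{alg:init} can be carried out exactly with a number of real arithmetic operations, square roots and uniform random draws that is polynomial in $n$.
\end{proposition}

\begin{proof}
By the remark on marginal laws, $P_j$ can be drawn after $P_1,\dots,P_{j-1}$, with weights $\Delta([L,PU])$, where $L\doteq[P_0U,\dots,P_{j-1}U]$. We draw $Pe_1,Pe_2,\dots$ in turn. The probability of each candidate value is proportional to the mean weight over all completions of the partial assignment. It suffices to compute such a mean, as only $O(mn^2)$ of them are needed.

The weight is the coefficient of $\lambda^{n-(j+1)d}$ in $\det(S+PUU\T P\T)$, where $S\doteq\lambda I+LL\T$. A uniform completion is $P=QP'$, where $P'$ is one fixed completion and $Q$ uniformly permutes the $b+1$ unused target indices. Let the columns of $E\in\BR^{n\times b}$ be an orthonormal basis of the zero-sum vectors supported on these indices. Choose $F$ so that $[F,E]$ is orthogonal. Then $Q\T[F,E]=[F,ET\T]$, where $T\doteq E\T QE$. With $H\doteq P'UU\T(P')\T$, define
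\[
M\doteq[F,E,0]\T S\,[F,E,0]+[F,0,E]\T H\,[F,0,E],\qquad
K_T\doteq\begin{bmatrix}I_{n-b}&0\\0&I_b\\0&T\T\end{bmatrix}.
\]
We have $\det(S+QHQ\T)=\det(K_T\T MK_T)$.

A nonzero maximal minor of $K_T$ uses all rows of the first block, omits a set $\alpha$ of rows of the second, and uses a set $\beta$ of rows of the third, with $|\alpha|=|\beta|$. Its value is $\pm\det T_{\alpha\beta}$. Expand $\det(K_T\T MK_T)$ by the Cauchy--Binet formula on both sides. By Lemma \ref{lem:perm}(i) for $b+1$ symbols, only principal minors of $M$ survive the expectation. Therefore
\[
\BE_Q\det(S+QHQ\T)=\sum_{k=0}^b\binom bk^{-1}[\mu^k\nu^{b-k}]\,\det\big(M+\operatorname{diag}(0,\mu I_b,\nu I_b)\big),
\]
where $[\mu^k\nu^{b-k}]$ extracts a coefficient. The last determinant is a polynomial of degree at most $2n$ in $(\lambda,\mu,\nu)$. Its coefficients can be interpolated from $O(n^3)$ numerical determinants.
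\end{proof}

\section{Optimality of the Construction}

We now show that the condition $n>md$ is necessary, and that the factor $\kappa$ cannot be improved asymptotically by linear procedures. Both results come from a constraint on the frequencies that an exact bootstrap can contain.

\subsection{Spectral lemma}

The \emph{spectrum} of a bounded measurable function on $\BR^n$ is the support of its distributional Fourier transform, normalized so that $e^{\ii\omega\T y}$ has spectrum $\{\omega\}$. For $v\in\BR^d$ let
\[
\Lambda(v)\doteq\{\omega\in\one^\perp:\ (PU)\T\omega=v\ \text{for some permutation matrix }P\}.
\]
This set is closed and invariant under permutations. Given an exact bootstrap for $U$ and a vector $s=(s_0,\dots,s_{m-1})\in\BR^{md}$, let $f_s(y)$ be the characteristic function at $s$ of its output for the data $y$. Define the symmetrization
\[F_s(y)\doteq\frac1{n!}\sum_Pf_s(Py).\]

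\begin{lemma}\label{lem:spec}
For every exact bootstrap and every $s$, the spectrum of $F_s$ is contained in $\bigcap_{j=0}^{m-1}\Lambda(s_j)$.
\end{lemma}

\begin{proof}
By (E1), $f_s(y+Uv+c\one)=e^{\ii s_0\T v}f_s(y)$. Hence the Fourier transform of $f_s$ is annihilated by multiplication with $e^{\ii\omega\T(Uv+c\one)}-e^{\ii s_0\T v}$, for all $v$ and $c$. It is therefore supported on $\{\omega\in\one^\perp:U\T\omega=s_0\}$, and the spectrum of $F_s$ lies in $\Lambda(s_0)$.

Let $s'$ be $s$ with the blocks $0$ and $j$ interchanged. It suffices to show $F_s=F_{s'}$, for which we use the classical completeness argument \cite{Halmos}. By (E2) with $\theta^*=0$, we have $\BE[f_s(w)-f_{s'}(w)]=0$ under every i.i.d.\ law. Fix $y$ and take the law that puts mass $p_t$ at the coordinate $y_t$, for $t\in[n]$. The expectation is then a homogeneous polynomial of degree $n$ in $(p_1,\dots,p_n)$. It vanishes on the simplex, hence identically. The coefficient of $p_1\cdots p_n$ is $n!\,(F_s(y)-F_{s'}(y))$.
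\end{proof}

\subsection{Necessity of the sample size condition}

\begin{theorem}\label{thm:threshold}
Under \ref{a:reg}, an exact bootstrap of order $m$ for $\Phi$ exists if and only if $n>md$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{thm:exact}. Conversely, suppose that an exact bootstrap exists, and let $w$ be standard Gaussian. Then $s\mapsto\BE F_s(w)=\BE f_s(w)$ is a characteristic function, so it has no zeros in some ball around the origin of $\BR^{md}$. For $s$ in this ball, $F_s$ is not almost everywhere zero, and its spectrum contains a point $\omega$. By Lemma \ref{lem:spec}, $\omega\in\one^\perp$ and $s=[P_0U,\dots,P_{m-1}U]\T\omega$ for some permutation matrices. The ball is thus covered by finitely many linear images of $\one^\perp$. This forces $md\le n-1$.
\end{proof}

\subsection{Optimality of the covariance factor}

By \eqref{eq:cov}, DRPS satisfies $\BE\|R^{1/2}(\hat\theta-\theta^*)\|^2\le\kappa\sigma^2d$ for every regressor matrix. The corresponding value for LS is $\sigma^2d$.

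\begin{theorem}\label{thm:optimal}
Fix $m\ge2$ and $\epsilon>0$, and let $n\to\infty$ with $d/n\to\gamma\in(0,1/m)$. Draw $\Phi$ with i.i.d.\ standard normal entries and then hold it fixed. With probability tending to one, $\Phi$ is such that every linear exact bootstrap of order $m$ for it satisfies
\[\BE\|R^{1/2}(\hat\theta-\theta^*)\|^2\ge(\kappa-\epsilon)\,\sigma^2d\]
under every noise law obeying \ref{a:noise} and \ref{a:var}.
\end{theorem}

\begin{proof}
\emph{i) Structure of linear exact bootstraps.} Let the output be $Ay$. By (E1), $A\one=0$ almost surely. The function $F_s$ is the characteristic function of a uniformly permuted copy of $A\T s$, so its spectrum is the support of the law of that vector. By Lemma \ref{lem:spec}, for each $s$ and $j$ we have $A\T s\in\Lambda(s_j)$ almost surely.

By Fubini's theorem, for almost every $A$ and each $j$, almost all $s$ belong to the finite union over $P$ of the subspaces $\{s:(APU)\T s=s_j\}$. One of these subspaces must be the whole space. Hence, almost surely, there are permutation matrices $P_0,\dots,P_{m-1}$ for which $X=[P_0U,\dots,P_{m-1}U]$ satisfies $AX=I$. The pseudoinverse has the smallest Frobenius norm among left inverses, so $\|A\|_F^2\ge\tr(X\T X)^{-1}$.

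For $\eta>0$ and a tuple of permutations, put
\[g(U)\doteq\frac1{md}\tr(X\T X+\eta I)^{-1}.\]
By (E2), all blocks of $Aw$ have the same second moment. Therefore
\begin{equation}\label{eq:risk}
\BE\|\hat\theta-\theta^*\|^2=\frac{\sigma^2}m\,\BE\|A\|_F^2\ge\sigma^2d\min_{P_0,\dots,P_{m-1}}g(U).
\end{equation}

\emph{ii) The mean for a fixed tuple.} For Gaussian $\Phi$, the matrix $U$ is a uniform orthonormal $d$-frame in $\one^\perp$. Fix a tuple and let $\bar g$ be the mean of $g(U)$. Let $u$ be one column of $U$, let $U'$ consist of the others, and put
\[X'\doteq[P_0U',\dots,P_{m-1}U'],\qquad G'\doteq(X')\T X',\qquad D\doteq I-X'(G'+\eta I)^{-1}(X')\T\succeq0 .\]
For a positive definite matrix, a principal submatrix of the inverse dominates the inverse of the same principal submatrix. This has two consequences. First, $\tr(G'+\eta I)^{-1}\le md\,g(U)$. Second, by the Schur complement formula applied to the columns $[X',P_iu]$, the diagonal entry of $(X\T X+\eta I)^{-1}$ that belongs to the column $P_iu$ is at least
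\[\big(\eta+(P_iu)\T D\,P_iu\big)^{-1}.\]
Given $U'$, the vector $P_iu$ is uniform on the unit sphere of an $(n-d)$-dimensional subspace of $\one^\perp$. The trace of $D$ on $\one^\perp$ is
\[N-m(d-1)+\eta\tr(G'+\eta I)^{-1}\le n-md+m+\eta\,md\,g(U).\]
Applying Jensen's inequality to each diagonal entry and averaging, we get
\[\frac1{\bar g}\le\eta+\frac{n-md+m+\eta\,md\,\bar g}{n-d}.\]
For large $n$ we have $md<n$ and $n-d>n/2$. Hence either $\bar g\ge\kappa$, or
\[\frac1{\bar g}\le\frac1\kappa+\eta(1+2\kappa)+\frac{2m}n .\]
Since $\kappa\to(1-\gamma)/(1-m\gamma)<\infty$, we can fix $\eta>0$ so that $\bar g\ge\kappa-\epsilon/2$ for all tuples and all large $n$.

\emph{iii) All tuples simultaneously.} The gradient of $X\mapsto\tr(X\T X+\eta I)^{-1}$ is $-2X(X\T X+\eta I)^{-2}$. Its singular values are at most $\eta^{-3/2}$, so its Frobenius norm is at most $\eta^{-3/2}\sqrt{md}$. The map $U\mapsto X$ multiplies Frobenius distances by $\sqrt m$. Thus $g$ is Lipschitz with constant $\ell=\eta^{-3/2}d^{-1/2}$.

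An $\ell$-Lipschitz function of a Haar element of $SO(N)$ falls below its mean by $\tau$ with probability at most $\exp(-c_0(N-2)\tau^2/\ell^2)$, where $c_0>0$ is an absolute constant \cite[Thm.~5.17]{Meckes}. The frame $U$ can be realized as the first $d$ columns of such an element. A union bound over the tuples gives
\[\BP\Big(\min_{P_0,\dots,P_{m-1}}g(U)<\kappa-\epsilon\Big)\le(n!)^m\exp\big(-c_0(N-2)\,d\,\eta^3\epsilon^2/4\big).\]
This tends to zero, because $Nd$ is of order $n^2$. Together with \eqref{eq:risk}, it proves the theorem.
\end{proof}

\section{Size of the Confidence Ellipsoids}

Finally, we compare DRPS with an oracle that knows the noise law. Let $C\in\BR^{k\times d}$ have rank $k\ge1$, and consider the usual ellipsoidal shape for $C\theta^*$,
\begin{equation}\label{eq:rho}
\rho(z)\doteq\frac{\|(CR^{-1}C\T)^{-1/2}Cz\|}{\sigma\sqrt k}.
\end{equation}
Intervals correspond to $k=1$ and joint ellipsoids to $k=d$. The denominator only ensures that $\BE\rho(\LS-\theta^*)^2=1$; the region does not depend on it. Let $r(p)$ be the $p$-quantile of $\rho(\LS-\theta^*)$. The oracle reports the ellipsoid with center $\LS$ and radius $r(p)$, while DRPS reports \eqref{eq:region}.

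\begin{theorem}\label{thm:size}
Assume \ref{a:noise} and \ref{a:var} with a fixed noise law. Let $\Phi$, $C$, $d$, $k$, $m$ and $q$ depend on $n$ in any way such that \ref{a:reg} holds, $m\to\infty$, $md/n\to0$ and $1-q/m\to p\in(0,1)$. Then $\BE\rho(\hat\theta-\LS)^2\to0$ and, for every $0<\delta<\min\{p,1-p\}$,
\[\BP\big(r(p-\delta)-\delta\le\hat r\le r(p+\delta)+\delta\big)\to1 .\]
\end{theorem}

\begin{proof}
We may assume $\BE W_t=0$ and $\sigma=1$. With $R=I$, we have $\rho(z)=\|O\T z\|/\sqrt k$ for a matrix $O$ with $k$ orthonormal columns. By \eqref{eq:close},
\[\BE\rho(Z_i-\xi_i)^2\le\kappa-1=\frac{(m-1)d}{n-md}\to0 .\]
The case $i=0$ is the first claim. The bound also shows that the L\'evy distance between the empirical laws of $\{\rho(Z_i)\}_{i\ge1}$ and $\{\rho(\xi_i)\}_{i\ge1}$ tends to zero in probability. The radius $\hat r$ is the quantile of the former at level $(m-q)/(m-1)\to p$. It therefore suffices to show that the L\'evy distance between the latter and the law of $\rho(\xi_0)$ tends to zero in probability. By passing to subsequences, we may assume that $k\to\infty$ or that $k$ is constant.

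\emph{i) Growing $k$.} Here $\rho(\xi_0)=\|Hw\|/\sqrt k$ for an orthogonal projection $H$ of rank $k$. Given $\eta>0$, truncate and recenter to write $w=w'+w''$. Each part has centered i.i.d.\ coordinates, those of $w'$ are bounded, and those of $w''$ have variance at most $\eta$. Then $\|Hw'\|^2/k$ has mean $\operatorname{Var}(w_1')$ and variance $O(1/k)$, while $\BE\|Hw''\|^2/k\le\eta$. Letting $\eta\to0$ shows that $\rho(\xi_0)\to1$ in probability. Every $\xi_i$ has the law of $\xi_0$, so both laws in question converge to the point mass at $1$.

\emph{ii) Constant $k$.} The laws of $O\T\xi_0$ are tight, so we may assume that they converge weakly. By the continuity theorem, it is enough to show that, at each fixed argument, the empirical characteristic function of $\{O\T\xi_i\}_{i\ge1}$ differs from its mean by a term tending to zero in $L^2$.

The argument of Theorem \ref{thm:exact}, applied to $X\T w$, shows that $\xi_0,\dots,\xi_{m-1}$ are exchangeable. As $m\to\infty$, it remains to show that the covariance of the terms for $i=0$ and $i=1$ vanishes. Let $\chi$ be the characteristic function of $W_t$. For fixed $\lambda\in\BR$, any sequence of unit vectors $a=Uc$, and $b\doteq P_1a$, we need
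\begin{equation}\label{eq:goal}
\prod_{t}\chi(\lambda a_t-\lambda b_t)-\prod_t\chi(\lambda a_t)\chi(-\lambda b_t)\to0\quad\text{in probability}.
\end{equation}
Indeed, the left-hand side is bounded, and its mean is the covariance in question.

The number $1/(c\T\Gamma_0c)$ is the squared distance of $a$ from a subspace that contains the unit vector $b$. Hence $c\T\Gamma_0c\ge1/(1-(a\T b)^2)\ge1+(a\T b)^2$. Now \eqref{eq:Gamma} and \eqref{eq:marg} give
\[\BE(a\T b)^2\le\kappa-1\to0,\qquad\BE\sum_ta_t^2b_t^2\le\frac1{N-d}.\]
The set $B\doteq\{t:\max(|a_t|,|b_t|)>n^{-1/4}\}$ has at most $2\sqrt n$ elements. By the Cauchy--Schwarz inequality, $\BE(\sum_{t\in B}|a_tb_t|)^2\le2\sqrt n/(N-d)\to0$. Consequently, in probability,
\begin{equation}\label{eq:sums}
\sum_{t\in B}|a_tb_t|\to0,\qquad\sum_{t\notin B}a_tb_t\to0 .
\end{equation}

For real $u$ and $v$,
\[\chi(u+v)-\chi(u)\chi(v)=\BE\big[(e^{\ii uW_1}-\chi(u))(e^{\ii vW_1}-\chi(v))\big].\]
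The modulus of this expression is at most $|uv|$. It equals $-uv(1+o(1))$ as $u,v\to0$, since $(e^{\ii uW_1}-\chi(u))/u\to\ii W_1$ in $L^2$. By the first property, replacing the factors with $t\in B$ in the first product of \eqref{eq:goal} by those of the second changes the product by at most $\lambda^2\sum_{t\in B}|a_tb_t|$. By the second property and $\sum_t|a_tb_t|\le1$, the ratio of the two products over $t\notin B$ is
\[\exp\Big(\lambda^2\sum_{t\notin B}a_tb_t+o(1)\Big).\]
Thus \eqref{eq:sums} implies \eqref{eq:goal}.
\end{proof}

A suitable sequence $m$ exists whenever $d/n\to0$. In the regime where Bickel and Freedman \cite{BF} proved the residual bootstrap to be asymptotically valid for all regressors, finite-sample exactness therefore has no first-order cost. The proof involves only \eqref{eq:stack}, so it also covers the prediction intervals of Corollary \ref{cor:pred}.

\section{Examples}

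The first FIR experiment of \cite{RPS} has $n=250$, $d=2$ and $m=10$. Here $\kappa=248/230$, so the standard deviation of every linear function of the DRPS estimate exceeds that of $\LS$ by less than $4\%$. For $n=10^4$, $d=50$ and $m=20$, which permits the level $0.95$, the excess is below $6\%$. These figures follow from Theorem \ref{thm:cov} and hold for every input satisfying \ref{a:reg}. Moreover, the choice $\rho(z)=\sup_\omega|\sum_jz_je^{-\ii j\omega}|$ in Theorem \ref{thm:exact} gives a band for the frequency response with exact simultaneous coverage. Theorem \ref{thm:size} does not address the width of this band.

An impulse response experiment, $\Phi=[I_d,0]\T$, shows why the permutations should not be uniform. For $n>md$, the matrix $X$ has full column rank precisely when the $m$ images of $[d]$ are disjoint. With uniform permutations this has probability at most $(1-d/n)^d$, which tends to zero once $d/\sqrt n\to\infty$. DRPS draws only disjoint images. Then $Z_i$ consists of the noises on the $i$th image, minus the average of the $n-md$ unused noises. The estimation error is in general not asymptotically Gaussian here, yet Theorems \ref{thm:exact}, \ref{thm:cov} and \ref{thm:size} apply.

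\section{Conclusions}

For linear regression with i.i.d.\ noises and exogenous regressors of full centered rank, an equivariant exact bootstrap of order $m$ exists precisely when $n>md$. Determinantal permutations attain this threshold. Under finite variance they increase the LS covariance by at most the factor $(n-d)/(n-md)$, for every regressor matrix. When $d$ is proportional to $n$, this factor is asymptotically optimal in the worst case among linear procedures.

Three limitations remain. The covariance lower bound is proved only for linear procedures, and we do not know whether nonlinear ones can do better. The confidence levels of DRPS are at most $1-1/m$, hence below $1-d/n$. Finally, the exact sampler has a running time of high polynomial degree, and a faster one with the same covariance guarantee would be useful.

\end{document}
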